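\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}

\title{How Many Factorials Does Functional Equivalence Save?\\ Sharp Covering Numbers for Networks with a Wide Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permuting the $m$ neurons of a hidden layer preserves the network function, and this is known to divide covering number bounds by $m!$. We determine the true saving by proving matching upper and lower bounds. Consider a ReLU network of any depth in which one layer has width $m$, the other widths are fixed, and the parameters are bounded. If the neighbouring layers have widths $p$ and $r$, and the narrowest earlier layer has width $d\ge2$, then at sufficiently small inverse-polynomial radii $\eps$ the covering number is
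\[
e^{O(m)}\,\frac{(m/\eps)^{(p+r)m}}{(m!)^{\gamma}},\qquad \gamma=1+p\,\frac{d+1}{2d}+r\,\frac{d+3}{2d}.
\]
Permutations account only for the first term of $\gamma$. The rest comes from approximate equivalences and is governed by the discrepancy of halfspaces. For shallow tanh and sigmoid networks the saving is $\exp(\Theta(m^{1+1/d}))$, which exceeds every power of $m!$. We derive consequences for model selection and random initialization.
\end{abstract}

\section{Introduction}

Many parameter vectors of a neural network describe the same function, so counting parameters overstates complexity. \citet{shen} made this quantitative by using neuron permutations to divide a covering number bound by the factorials of the hidden widths. For one hidden layer of width $m$, with $\cS$ bounded parameters and fixed input dimension, the bound reads
\begin{equation}\label{old}
\cN(\cF,\eps,\|\cdot\|_\infty)\le (Cm/\eps)^{\cS}/m!.
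\end{equation}
That paper left lower bounds open.

We ask whether $m!$ is the correct saving. Knowing $\log\cN$ up to a constant factor does not answer this, because $\log m!$ is at most comparable to the main term. Knowing the exponent of $\eps$ does not answer it either, because a width-dependent constant can hide any power of $m!$. One needs $\cN$ itself up to a factor $e^{o(m\log m)}$. For ReLU networks with one wide layer we find it up to $e^{O(m)}$, which is the effect of changing $\eps$ by a constant factor.

\subsection{Related work}

\citet{ou} determine $\log\cN$ up to absolute constant factors for ReLU networks whose width and depth are at least $60$. The closest work is by \citet{deng}. They use scaling symmetry to lower the exponent of $1/\eps$ from $\cS$ to $\cS-\mathcal U$, where $\mathcal U$ is the number of hidden neurons, and prove this exponent sharp; see \citet{grillo} for the corresponding dimension count. For one hidden layer they place $\eps^{\cS-m}\cN$ between $C_-/m!$ and $C_+/m!$ as $\eps\to0$. The constants $C_\pm$ depend on the architecture, and their dependence on $m$ is our subject.

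A second line of work concerns infinite width. The exponent $\frac12+\frac3{2d}$ arises in the approximation of zonoids \citep{blm,matousek,siegel} and in the entropy of the convex hull of ReLU neurons \citep{sx,ma}. These results describe coarse radii, at which the width constraint is inactive. We work at the finer radii where it is active.

We borrow several techniques. Our upper bounds use partial colouring \citep{beck,giannopoulos}, in the way \citet{matousek} and \citet{siegel} use it to sparsify measures, and a small-ball argument of \citet{talagrand}. Multiscale decompositions of the dictionary and nearly orthogonal ridge functions with vanishing moments appear in \citet{sx}. Reading tanh parameters from complex poles goes back to \citet{fefferman}; see \citet{grohs} for recent identifiability results.

\subsection{Our contributions}

\begin{itemize}
\item[1.] For shallow ReLU and Leaky ReLU networks on $\R^d$, the exact power of $m!$ is $(d+1)(d+3)/(2d)$. The estimate is uniform in the radius (Theorem \ref{thm:relu}).
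\item[2.] For shallow tanh and sigmoid networks, the saving is $\exp(\Theta(m^{1+1/d}))$ (Theorem \ref{thm:tanh}).
\item[3.] For deep ReLU networks, we find the exact power of the factorial of any one layer. It depends only on the two neighbouring widths and the narrowest earlier width (Theorem \ref{thm:deep}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Covering numbers of shallow ReLU networks of width $m$ on $\R^d$, with $d$ fixed.}\label{tab}
\begin{tabular}{lll}
\toprule
Paper & Upper bound & Lower bound\\ \midrule
\citet{shen} & $(Cm/\eps)^{\cS}/m!$ & none\\
\citet{deng} & $C_+(m)\,\eps^{-(\cS-m)}/m!$ & $C_-(m)\,\eps^{-(\cS-m)}/m!$ as $\eps\to0$\\
This paper & $(Cm/\eps)^{\cS-m}/(m!)^{(d+1)(d+3)/(2d)}$ & the same, with $c$ for $C$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:eq} fixes the setting and Section \ref{sec:main} states the theorems. Section \ref{sec:ext} treats residual layers and zonotopes, Section \ref{sec:app} gives applications, and Section \ref{sec:end} lists what remains open. The proofs are in the Appendix.

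\section{Approximately equivalent neural networks}\label{sec:eq}

A network with widths $d_0,\ldots,d_L$ and $d_{L+1}=1$ computes
\[
f_\theta=\mathcal A_{L+1}\circ\sigma\circ\mathcal A_L\circ\cdots\circ\sigma\circ\mathcal A_1,\qquad \mathcal A_l(x)=W^{(l)}x+b^{(l)}.
\]
Let $\cS$ be the number of parameters, fix $B\ge1$, and put $\cF=\{f_\theta:\theta\in[-B,B]^{\cS}\}$. The domain $\mathcal X$ is the Euclidean ball of radius $B_x>0$ about the origin. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$, $\|\cdot\|_2$ for the $L^2$ norm under the uniform distribution, and $|\cdot|_q$ for norms of vectors. The covering number $\cN(\cF,\eps,\|\cdot\|)$ is the least number of closed $\eps$-balls centred in $\cF$ that cover $\cF$.

\emph{Every estimate for $\cN(\eps)$ below holds in both norms.} We prove upper bounds in $\|\cdot\|_\infty$ and lower bounds in $\|\cdot\|_2$. One width, called $m$, varies. The constants $c,C>0$ and those in $O(\cdot)$ may depend on $B$, $B_x$, $\sigma$, $L$ and the other widths, but never on $m$ or $\eps$.

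\begin{definition}[Approximate equivalence]
Parameters $\theta,\theta'$ are $\eps$-equivalent if $\|f_\theta-f_{\theta'}\|_\infty\le\eps$.
\end{definition}

Permutations and rescalings give $0$-equivalences. A covering number also responds to $\eps$-equivalences that come from no exact symmetry.

\begin{example}[Cancellation]
Let $f(x)=\sum_{i=1}^m a_i(x-i/m)_+$ with $3\mid m$. Add $(1,-2,1,1,-2,1,\ldots)$ to $(a_i)$. Each triple contributes a hat function of height $1/m$, and the hats have disjoint supports. Every outer weight moves by at least $1$, yet the two networks are $(1/m)$-equivalent.
\end{example}

In dimension $d$, the role of $1/m$ is played by the critical radius
\[
\eps_m=m^{\frac12-\frac3{2d}}.
\]

\section{Complexity of neural networks with a wide layer}\label{sec:main}

\subsection{Shallow Feed-Forward Neural Networks}

Let $L=1$, $d_0=d\ge1$ and $d_1=m$. Then $\cS=(d+2)m+1$. Put $D=\cS-m$.

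\begin{theorem}[Shallow ReLU networks]\label{thm:relu}
Let $\sigma(t)=\max\{t,\lambda t\}$ with $0\le\lambda<1$. For all $m\ge1$ and $0<\eps\le\eps_m$,
\[
(c\,\eps_m/\eps)^{D}\le\cN(\eps)\le(C\eps_m/\eps)^{D}.
\]
Equivalently,
\[
\cN(\eps)=e^{O(m)}\,\frac{(m/\eps)^{D}}{(m!)^{(d+1)(d+3)/(2d)}}.
\]
The lower bound holds for every $\eps>0$.
\end{theorem}

The power of $m!$ is $4$, $15/4$ and $4$ for $d=1,2,3$, and grows like $d/2$. For $\eps\ge\eps_m$, monotonicity gives $\log\cN(\eps)=O(m)$, so the theorem covers every radius at which a factorial can be seen.

\begin{remark}[A threshold at dimension three]\label{rem:three}
Fix $\eps$ and let $m\to\infty$. If $d\le3$, then $\log\cN(\eps)=O(m)$, so boundedly many bits per neuron describe the function. If $d\ge4$, then
\[
\log\cN(\eps)=\frac{(d+1)(d-3)}{2d}\,m\log m+O(m).
\]
\end{remark}

Tanh and sigmoid have no scaling symmetry, but their saving in the width is much larger.

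\begin{theorem}[Shallow tanh and sigmoid networks]\label{thm:tanh}
Let $\sigma(t)=\tanh t$ or $\sigma(t)=1/(1+e^{-t})$. For all $m\ge1$ and $0<\eps\le\exp(-m^{1/d})$,
\[
\big(e^{-Cm^{1/d}}/\eps\big)^{\cS}\le\cN(\eps)\le\big(Ce^{-cm^{1/d}}/\eps\big)^{\cS}.
\]
Thus $\cN(\eps)=\eps^{-\cS}\exp(-\Theta(m^{1+1/d}))$ for large $m$.
\end{theorem}

\subsection{Deep Feed-Forward Neural Networks}

Fix $L$ and $l\in\{1,\ldots,L\}$, and write
\[
m=d_l,\qquad p=d_{l-1},\qquad r=d_{l+1},\qquad d=\min\{d_0,\ldots,d_{l-1}\}.
\]
The radius $\eps_m$ is defined with this $d$.

\begin{theorem}[Deep ReLU networks]\label{thm:deep}
Let $\sigma(t)=t_+$ and $d\ge2$, and put
\[
\gamma=1+p\,\frac{d+1}{2d}+r\,\frac{d+3}{2d}.
\]
For all $m\ge1$ and $0<\eps\le c\,m^{-5/(2d)}$,
\begin{equation}\label{deep}
\log\cN(\eps)=(p+r)\,m\log\frac m\eps-\gamma\log m!+O\Big(m+\log\frac m\eps\Big).
\end{equation}
The upper bound holds for all $\eps\le\eps_m$. So does the lower bound if $p=d$, and in particular if $l=1$.
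\end{theorem}

The three terms of $\gamma$ have separate origins in the proof. Permutations contribute $1$. Each of the $p$ coordinates of a neuron's hyperplane contributes $\frac12+\frac1{2d}$, the exponent for approximating measures on halfspaces. Each of its $r$ outgoing weights contributes the zonoid exponent $\frac12+\frac3{2d}$.

\begin{remark}\label{rem:range}
When $p>d$, some restriction on $\eps$ is necessary. We show that $\log\cN(\eps_m)=O(m)$, whereas \eqref{deep} would give $(p/d-1)\,m\log m+O(m)$. In the lower bound, the neurons of two nearby networks are first matched by a separate permutation on each linear region of the earlier layers. The smaller radius forces these permutations to agree.
\end{remark}

\subsection{Comparing to existing results}

In the setting of Theorem \ref{thm:deep}, the logarithm of the bound of \citet{shen} is $(p+r+1)\,m\log(m/\eps)-\log m!$, up to the same error term. \citet{deng} remove one power of $1/\eps$ per neuron. Theorem \ref{thm:deep} settles the remaining dependence on $m$, and its lower bound shows that no further equivalence, exact or approximate, can save more than the error term. Table \ref{tab} displays the shallow case. By Remark \ref{rem:three}, at a fixed radius and for $d\ge4$, bound \eqref{old} overstates the entropy by the asymptotic factor $2d/(d-3)$.

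We let one width grow because the factorial is then significant. If two adjacent layers both have width $m$, halving $\eps$ multiplies the bound of \citet{shen} by at least $2^{m^2}$, which far exceeds $(m!)^2$.

\section{Extension to other classes}\label{sec:ext}

We prove Theorem \ref{thm:relu} for any fixed number $r$ of outputs, with $D=(d+r)m+r$ and the maximum of the norms of the outputs. Adding the identity map does not change distances, so this covers residual layers. The same proof covers zonotopes, since the support function of $\sum_i[0,v_i]$ is $y\mapsto\sum_i(v_i\cdot y)_+$.

\begin{corollary}\label{cor:ext}
For $0<\eps\le\eps_m$, each of the following classes has covering number between $(c\eps_m/\eps)^{D'}$ and $(C\eps_m/\eps)^{D'}$:
\begin{itemize}
\item[(a)] residual layers $x\mapsto x+W^{(2)}(W^{(1)}x+b^{(1)})_++b^{(2)}$ on $\mathcal X\subset\R^d$, with $m$ hidden neurons and parameters in $[-B,B]$, where $D'=2dm+d$;
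\item[(b)] zonotopes $\sum_{i=1}^m[0,v_i]$ with $v_i\in[-1,1]^{d+1}$, in the Hausdorff metric, where $D'=(d+1)m$.
\end{itemize}
\end{corollary}

\section{Implications to generalization and optimization}\label{sec:app}

In this section $\cF$ is the class of Theorem \ref{thm:relu}. Let $P_f$ be the law of $f$ observed in Gaussian white noise of level $n^{-1/2}$, so that $\mathrm{KL}(P_f\|P_g)=n\|f-g\|_2^2/2$. The minimax redundancy $R_n=\inf_Q\sup_{f\in\cF}\mathrm{KL}(P_f\|Q)$ is the complexity penalty used in model selection by description length.

\begin{corollary}[Redundancy]\label{cor:red}
For all $m\ge1$ and $n\ge m^{3/d}$,
\[
R_n=\frac D2\log\frac n{m^{3/d}}+O(m).
\]
\end{corollary}

The usual penalty $\frac D2\log n$ therefore has the wrong leading constant when $m$ is a power of $n$.

\citet{shen} observes that permutations multiply the chance of initializing near a solution by up to $m!$. When nearness is measured between functions, the corresponding probability is as follows.

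\begin{corollary}[Initialization]\label{cor:init}
Let $\mu$ be any distribution on $[-B,B]^{\cS}$ and let $0<\eps\le\eps_m$. Let $P(\theta^*)$ be the probability that $\theta\sim\mu$ is $\eps$-equivalent to $\theta^*$. Then $P(\theta^*)\ge(c\eps/\eps_m)^D$ outside a set of targets of $\mu$-measure at most $e^{-m}$, and $P(\theta^*)\le(C\eps/\eps_m)^D$ for some $\theta^*\in[-B,B]^{\cS}$.
\end{corollary}

Both bounds have the form $e^{O(m)}(m!)^{(d+1)(d+3)/(2d)}(\eps/m)^D$. They concern the initial draw, and make no claim about subsequent training.

\section{Conclusion}\label{sec:end}

For a wide ReLU layer, the factorial from permutations is one part of an explicit larger power of $m!$. For shallow tanh and sigmoid networks, the saving exceeds every such power. In both cases the lower bounds show that the improvement stops there.

We have not tracked the dependence of the constants on the fixed widths. For deep ReLU networks, the case $d=1$ remains open, as do the radii between $cm^{-5/(2d)}$ and $\eps_m$ when $p>d$. For tanh, we do not know the leading constant of $m^{1+1/d}$ or the answer for deep networks.

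\appendix
\section*{Appendix}

Appendix \ref{app:A} proves the theorems from three tools: a covering lemma (Lemma \ref{lem:cells}) and two inverse stability estimates (Lemmas \ref{lem:stab} and \ref{lem:tanh}). These are stated and proved in Appendix \ref{app:B}.

\section{Proof of Theorems}\label{app:A}

Let $M(A,\eta)$ be the least number of sets of diameter at most $\eta$ that cover $A$. For sets of functions we use the supremum norm. Then $\cN\le M$, $M$ is monotone in $A$, and
\begin{equation}\label{sum}
M\Big(\sum_jA_j,\sum_j\eta_j\Big)\le\prod_jM(A_j,\eta_j).
\end{equation}
This also holds for uniformly convergent infinite sums.

Put $\alpha=\frac12+\frac1{2d}\in(\frac12,1]$, so that $\eps_m=m^{1-\alpha-1/d}$. For $p\ge d$, a \emph{patch} is a subset of $[-R,R]^{p+1}$ contained in a $d$-dimensional affine subspace, where $R$ is a constant. Let $V=\{v\in\R^{p+1}:|v|_\infty=1\}$ and $\rho_v(y)=(v\cdot y)_+$.

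Subdivide the facets of $V$ dyadically, assigning boundary points so that the partitions are nested. There are $2(p+1)2^{jp}$ \emph{cells} at level $j\ge0$. Let $\pi_jv$ be the centre of the level-$j$ cell of $v$, and let $\pi_{-1}v=0$. Then $|\pi_jv-\pi_{j-1}v|_\infty\le2^{-j}$.

\subsection{Upper bounds in Theorems \ref{thm:relu} and \ref{thm:deep}}\label{app:up}

\noindent\textbf{Step 1: one layer.}
Let $Y$ be a union of at most $C$ patches. Let $\mathcal G$ consist of the maps $\sum_{i=1}^ma_i\rho_{v_i}:Y\to\R^r$ with $a_i\in[-1,1]^r$ and $v_i\in V$. We claim that
\begin{equation}\label{block}
M(\mathcal G,Ct\eps_m)\le\big(Cm^{p/d-1}t^{-(p+r)}\big)^m\qquad(0<t\le1).
\end{equation}

Choose $J\ge0$ with $2^{-J}\le tm^{-1/d}<2^{1-J}$. Partition $[-1,1]^r$ into at most $(3/t)^r$ cubes of side at most $t$. Label a neuron by the cube containing $a_i$ and the level-$J$ cell containing $v_i$. There are at most $P=\lceil Cm^{p/d}t^{-(p+r)}\rceil$ labels, and $P\ge m$. Group networks by their \emph{multiset} of labels. This is the only use of permutations, and the number of groups is at most
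\[
\binom{P+m}m\le(2eP/m)^m.
\]

Within a group, reorder the neurons so that the labels agree. Let $\bar a_i$ and $\bar v_i=\pi_Jv_i$ be the centres of the cubes and cells. Then
\[
\sum_ia_i\rho_{v_i}=\sum_i\bar a_i\rho_{\bar v_i}+\sum_i(a_i-\bar a_i)\rho_{\bar v_i}+\sum_ia_i(\rho_{v_i}-\rho_{\bar v_i}).
\]
The first sum is fixed. Consider one output on one patch. The coefficients of the second sum have $\ell_1$ norm at most $tm$. By Lemma \ref{lem:cells}(b), it ranges over $e^{Cm}$ sets of diameter $Ctm\cdot m^{-\alpha-1/d}=Ct\eps_m$. By Lemma \ref{lem:cells}(a), the third sum ranges over $e^{Cm}$ sets of diameter $Cm2^{-J}m^{-\alpha}\le Ct\eps_m$. Intersecting over the boundedly many outputs and patches proves \eqref{block}.

\medskip\noindent\textbf{Step 2: shallow networks with $r$ outputs.}
Take $p=d$ and $Y=\mathcal X\times\{1\}$. By homogeneity every network has the form
\[
B^2(1-\lambda)\sum_ia_i\rho_{v_i}(y)+B^2\lambda\Big(\sum_ia_iv_i^\top\Big)y+b^{(2)},\qquad y=(x,1),
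\]
with $a_i,v_i$ as in Step 1. Within a group, each entry of $\sum_ia_iv_i^\top$ varies by at most $Cmt$. Specifying these entries to accuracy $t\eps_m$ costs a factor $(Cm/\eps_m)^{r(d+1)}\le e^{Cm}$. Specifying $b^{(2)}$ costs $(Cm/t)^r$, since $\eps_m\ge1/m$. Hence $M(\cF,C_1t\eps_m)\le(C/t)^{(d+r)m+r}$ for some $C_1\ge1$. Take $t=\eps/(C_1\eps_m)$.

\medskip\noindent\textbf{Step 3: deep networks.}
There are $O(1)$ parameters outside $(W^{(l)},b^{(l)},W^{(l+1)})$, and $f_\theta$ is $Cm$-Lipschitz in them. At the cost of a factor $(Cm/\eps)^C$ and an error $\eps/4$, we may fix them on a grid.

Let $\phi:\mathcal X\to\R^p$ be the map computed by the first $l-1$ layers. It is bounded by $C$. On each of its boundedly many activation patterns it is affine, with rank at most $d$. So $Y=\phi(\mathcal X)\times\{1\}$ is a union of at most $C$ patches. The network is a fixed $C$-Lipschitz function of an element of $\mathcal G$ evaluated at $(\phi(x),1)$. Now \eqref{block}, with $t=c\eps/\eps_m$, gives
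\begin{equation}\label{equiv}
\log\cN(\eps)\le(p+r)m\log\frac{\eps_m}\eps+\Big(\frac pd-1\Big)m\log m+O\Big(m+\log\frac m\eps\Big).
\end{equation}
The right side equals that of \eqref{deep}, because $\log m!=m\log m+O(m)$ and $(p+r)\frac{d+3}{2d}-\frac pd+1=\gamma$.

Using Lemma \ref{lem:cells}(b) with $n=\lceil Cm\rceil$ in place of \eqref{block} gives $\log\cN(\eps_m)=O(m)$, as stated in Remark \ref{rem:range}. \qed

\subsection{Lower bound in Theorem \ref{thm:relu}}\label{app:low}

Fix $\varrho\in(0,\frac12]$ with $[-\varrho,\varrho]^{d_0}\subset\mathcal X$. Rescaling the input by $\varrho$ and using homogeneity, we may work on $[-1,1]^d$ at the cost of a constant factor in distances. Write $z=(1,x_2,\ldots,x_d)$.

Let $\delta=1/(8d\lceil m^{1/d}\rceil)$, and choose distinct points $\omega_1^0,\ldots,\omega_m^0$ in $2\delta\mathbb Z^d\cap[0,\frac1{4d}]^d$. With $c_1$ from Lemma \ref{lem:stab}, consider the networks
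\[
\sum_ia_i\,\sigma(x_1-\omega_i\cdot z),\qquad a_i\in[\tfrac12,1]^r,\quad|\omega_i-\omega_i^0|_\infty\le c_1\delta/2.
\]
The coordinates $\vartheta=(a,\omega/\delta)$ range over a box of dimension $k=(d+r)m$ and volume at least $c^k$. Modulo affine functions, $\sigma$ is $1-\lambda$ times the ReLU. Lemma \ref{lem:stab}(i), applied to each output, therefore gives
\begin{equation}\label{colip}
\|f_\vartheta-f_{\vartheta'}-b\|_2\ge c\,\delta^{3/2}|\vartheta-\vartheta'|_2\qquad\text{for all }b\in\R^r.
\end{equation}

A Euclidean ball of radius $s$ in $\R^k$ has volume at most $(Cs/\sqrt k)^k$, and $\delta^{3/2}\sqrt k\ge c\eps_m$. A maximal $(C\eps\delta^{-3/2})$-separated subset of the box thus has at least $(c\eps_m/\eps)^k$ points. By \eqref{colip}, the corresponding networks are more than $2\eps$ apart, whatever their output biases.

For each of them, choose at least $(2/(3\eps))^r$ biases in $[-1,1]^r$ that are $3\eps$-separated. An $\eps$-ball contains at most one of the resulting networks. Since $\eps_m\le2^m$, we obtain $\cN(\eps)\ge(c\eps_m/\eps)^{k+r}$. \qed

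\subsection{Lower bound in Theorem \ref{thm:deep}}

The error term absorbs the cases $m<6$. Otherwise we use $m'=6\lfloor m/6\rfloor$ neurons of layer $l$ and set the others to zero. Rescale the input as above, and ignore all but its first $d$ coordinates. Put $n=r+p-d$ and $t_s=s/(n+1)$. For $x\in[-1,1]^d$ and $w\in\R^p$, define
\[
Z=\big(1,x_2,\ldots,x_d,(x_2-t_{r+1})_+,\ldots,(x_2-t_n)_+\big)\in\R^p,\qquad\ell_w=x_1-w\cdot Z.
\]

\noindent\textbf{Step 1: a family of networks.}
Define $w^1,w^2,w^3\in\R^p$ and $A^1,A^2,A^3\in\R^r$ by
\[
(\ell_{w^1},\ell_{w^2},\ell_{w^3})=\big(x_1,\ x_1-\tfrac14x_2,\ x_1-\tfrac14\big),\qquad(A^1_j,A^2_j,A^3_j)=(1-t_j,\,-1,\,t_j).
\]
Assign $m'/6$ neurons to each type $(k,\varsigma)\in\{1,2,3\}\times\{\pm1\}$. A neuron $i$ of type $(k,\varsigma)$ has sign $\varsigma_i=\varsigma$. Its parameter $\theta_i=(a_i,w_i)\in\R^{r+p}$ ranges over the cube of half-side $\eta$ about $(\varsigma A^k,w^k)$, where $\eta$ is a small constant. Let $F=\sum_ia_i(\varsigma_i\ell_{w_i})_+$. Since $u_+-(-u)_+=u$,
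\begin{equation}\label{signs}
F_j(x)=\frac{m'}{24}(x_2-t_j)+O(\eta m')\qquad(1\le j\le r).
\end{equation}

The architecture realizes a fixed positive multiple of $\sum_j(F_j)_+$ if $l<L$, and of $F_1$ if $l=L$. Indeed, the hidden layers before layer $l$ carry the $d$ nonnegative numbers $\varrho(x_k+1)$. Layer $l-1$ uses its other $p-d$ neurons for the functions $\varrho(x_2-t_s)_+$. Layers $l$ and $l+1$ are scaled by constants to keep their parameters in $[-1,1]$. Later layers add the $r$ nonnegative values and pass on the sum.

\medskip\noindent\textbf{Step 2: restriction to strips.}
For $1\le s\le n$, let strip $s$ be the part of $[-1,1]^d$ where $x_2$ lies in the middle third of $[t_s,t_{s+1}]$. For small $\eta$, \eqref{signs} shows that on this strip $F_j>0$ for $j\le s$ and $F_j<0$ for $j>s$. Up to the fixed multiple and an affine function, the network on strip $s$ is therefore
\[
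\sum_i\bar a_s(\theta_i)\,\big(x_1-\omega_s(\theta_i)\cdot z\big)_+.
\]
Here $\bar a_s(a,w)=\sum_{j\le\min(s,r)}a_j$, and $\omega_s(a,w)\in\R^d$ is defined by $w\cdot Z=\omega_s\cdot z$ for $t_s\le x_2\le t_{s+1}$.

These maps are linear, and each $\omega_s$ is onto $\R^d$. The $\bar a_s$ together determine $a$, and the $\omega_s$ together determine $w$. The entries of each $A^k$ are nonzero and share a sign. So for small $\eta$, the numbers $|\bar a_s(\theta_i)|$ lie between two positive constants, and $|\omega_s(\theta_i)|_1\le\frac12$. Fix such an $\eta$.

Consecutive strips share $d$ coordinates. For $s<r$, put $\tau_s=\omega_s=\omega_{s+1}$. For $r\le s<n$, let $\tau_s$ consist of $\bar a_s=\bar a_{s+1}$ and the $d-1$ coefficients of the restriction of $w\cdot Z$ to $x_2=t_{s+1}$. In both cases $\tau_s$ is linear and onto $\R^d$. It is a linear function of $(\bar a_s,\omega_s)$, and also of $(\bar a_{s+1},\omega_{s+1})$.

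\medskip\noindent\textbf{Step 3: separated parameters.}
Call $\theta=(\theta_1,\ldots,\theta_{m'})$ \emph{good} if $|\Lambda\theta_i-\Lambda\theta_j|_\infty\ge2\delta$ for all $i\ne j$ and each of the $2n-1$ maps $\Lambda\in\{\omega_s,\tau_s\}$. Given the earlier neurons, each constraint excludes a fraction at most $C\delta^d$ of the cube for $\theta_i$. Take $\delta=cm^{-1/d}$, so that at most half of that cube is excluded. The good set then has volume at least $c^m$.

\medskip\noindent\textbf{Step 4: one permutation for all strips.}
Let $\theta,\theta'$ be good, with networks at distance at most $2\eps$, where $\eps\le c\delta^{5/2}$. Apply both parts of Lemma \ref{lem:stab} on strip $s$. This gives a permutation $\Pi_s$ with
\[
\sum_i|\bar a_s(\theta_i-\theta'_{\Pi_si})|^2+\delta^{-2}\sum_i|\omega_s(\theta_i-\theta'_{\Pi_si})|_2^2\le C\delta^{-3}\eps^2.
\]
Both $\tau_s\theta'_{\Pi_si}$ and $\tau_s\theta'_{\Pi_{s+1}i}$ are then within $C\delta^{-3/2}\eps<\delta$ of $\tau_s\theta_i$. Since $\theta'$ is good, $\Pi_s=\Pi_{s+1}$. Summing over $s$, we find that after one permutation of $\theta'$,
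\begin{equation}\label{ell}
|a-a'|_2^2+\delta^{-2}|w-w'|_2^2\le C\delta^{-3}\eps^2.
\end{equation}
This ellipsoid has volume at most $\delta^{pm'}(C\eps/\eps_m)^{(p+r)m'}$. The good parameters whose networks lie in a given $\eps$-ball are contained in $m'!$ such ellipsoids. Hence
\[
\cN(\eps)\ge c^m\,\frac{m^{pm'/d}}{m'!}\Big(\frac{\eps_m}\eps\Big)^{(p+r)m'}.
\]
Replacing $m'$ by $m$ changes the logarithm by $O(m+\log(m/\eps))$. This matches \eqref{equiv}.

\medskip\noindent\textbf{Step 5: all radii when $p=d$.}
Now $\omega_s(a,w)=w$ for every $s$. Fix a good $\theta^0$, and restrict the cubes of Step 1 by $|w_i-w_i^0|_\infty\le c_1\delta/2$, where $c_1$ is the smallest of the constants of Lemma \ref{lem:stab} over the strips. The resulting set has volume at least $c^m\delta^{pm'}$. Lemma \ref{lem:stab}(i) applies to any two of its points, and gives \eqref{ell} with no permutation and no restriction on $\eps$. Thus $\cN(\eps)\ge(c\eps_m/\eps)^{(p+r)m'}$, which again matches \eqref{equiv}. \qed

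\subsection{Proof of Theorem \ref{thm:tanh}}

Let $J_\theta$ be the derivative of $\theta\mapsto f_\theta$. On the parameter cube,
\begin{equation}\label{smooth}
\|J_\theta\xi\|_\infty\le Cm|\xi|_\infty,\qquad\|(J_\theta-J_{\theta'})\xi\|_\infty\le Cm|\theta-\theta'|_\infty|\xi|_\infty.
\end{equation}

\noindent\textbf{Step 1: lower bound.}
Let $k=\lceil m^{1/d}\rceil$. Choose $m$ of the $k^d$ pairs $(w_u,b_j)$ of Lemma \ref{lem:tanh} as inner parameters, with outer weights $1$ and output bias $0$. Call this parameter $\theta^0$. For the sigmoid $\frac12(1+\tanh\frac t2)$, use $(w_u,2b_j)$ and the variable $x/2$.

In both cases $J_{\theta^0}\xi$ has the form in Lemma \ref{lem:tanh}, and $|\xi|_\infty$ is at most $Cm$ times its largest coefficient. So $\|J_{\theta^0}\xi\|_2\ge e^{-Ck}|\xi|_\infty$. By \eqref{smooth},
\[
\|f_\theta-f_{\theta'}\|_2\ge\tfrac12e^{-Ck}|\theta-\theta'|_\infty
\]
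on a cube of side $e^{-C'k}$ that has $\theta^0$ as a vertex and lies in $[-B,B]^{\cS}$. A grid of spacing $5\eps e^{Ck}$ in this cube proves the lower bound.

\medskip\noindent\textbf{Step 2: upper bound.}
For $m<3^d$, a parameter grid suffices. Otherwise let $q=\lfloor m^{1/d}\rfloor-2$. The functions $\sigma,\sigma'$ are analytic near the compact range of the preactivations. They are therefore approximated there within $Ce^{-c_2q}$ by polynomials of degree $q$, for some $0<c_2\le\frac12$.

Substituting these polynomials in $J_\theta$ gives a linear map into the polynomials of degree at most $q+1$. That space has dimension at most $(q+2)^d\le m$. The kernel $E$ has dimension at least $\cS-m\ge2\cS/3$, and $\|J_\theta\xi\|_\infty\le Cme^{-c_2q}|\xi|_2$ for $\xi\in E$.

Split the parameter cube into $(C/h)^{\cS}$ cubes of side at most $h=c\sqrt{\eps/m}$. On each, linearization at the centre has error at most $\eps/4$. The components of a displacement in $E$ and $E^\perp$ lie in Euclidean balls of radius $h\sqrt{\cS}$. Covering these balls separately, we cover the linearized image by at most
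\[
\big(1+Cm^2he^{-c_2q}/\eps\big)^{\dim E}\big(1+Cm^2h/\eps\big)^{\cS-\dim E}
\]
sets of diameter $\eps/2$. Since $\eps\le e^{-q}$, we have $m^2he^{-c_2q}/\eps\ge c$, so both terms $1$ can be absorbed. Therefore
\[
\cN(\eps)\le\big(Cm^2e^{-2c_2q/3}/\eps\big)^{\cS}\le\big(Ce^{-cm^{1/d}}/\eps\big)^{\cS}.
\]
This completes the proof. \qed

\subsection{Proof of the corollaries}

\noindent\textbf{Corollary \ref{cor:ext}.}
Part (a) is the case $r=d$ of Appendices \ref{app:up} and \ref{app:low}. For (b), the Hausdorff distance is comparable to the uniform distance between support functions on $V$, which is a union of $2(d+1)$ patches. So \eqref{block}, with $p=d$ and $r=1$, gives the upper bound. The ReLU networks in \eqref{colip} are support functions of admissible zonotopes evaluated at $(x,1)$, which gives the lower bound. \qed

\medskip\noindent\textbf{Corollary \ref{cor:red}.}
As in \citet{yb}, the uniform mixture over an $\eps$-net gives $R_n\le\log\cN(\eps)+n\eps^2/2$. Take $\eps=\sqrt{m/n}\le\eps_m$.

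For the converse, $R_n$ is at least the mutual information between $f$ and the observation, under any prior. By \citet{ho}, this is at least $-\mathbb E_f\log\mathbb E_{f'}\int\sqrt{dP_f\,dP_{f'}}$, where $f,f'$ are independent draws from the prior. Here the integral equals $\exp(-n\|f-f'\|_2^2/8)$.

Take $\vartheta$ uniform on the box of Appendix \ref{app:low} and the output bias uniform on $[-1,1]$. Split $f-f'$ into its mean and its centred part, and bound the latter by \eqref{colip}. Gaussian integration over the bias and then over $\vartheta'$ gives
\[
\mathbb E_{f'}\exp(-n\|f-f'\|_2^2/8)\le C^mn^{-1/2}(n\delta^3)^{-(d+1)m/2}\le C^m(n/m^{3/d})^{-D/2}.
\]
Taking logarithms proves the lower bound. \qed

\medskip\noindent\textbf{Corollary \ref{cor:init}.}
An $\eps/2$-cover induces a measurable partition of the parameter cube into $\cN(\eps/2)$ sets of mutually $\eps$-equivalent parameters. The sets of measure less than $e^{-m}/\cN(\eps/2)$ have total measure at most $e^{-m}$. This proves the first claim. The networks of Appendix \ref{app:low} have disjoint $\eps$-balls, and there are at least $(c\eps_m/\eps)^D$ of them. This proves the second. \qed

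\section{Supporting Lemmas}\label{app:B}

We use two published results.
\begin{itemize}
\item \citet{haussler}: let a class of measurable sets have VC dimension at most $d$, let $\mu$ be a probability measure, and let $0<s\le1$. A subfamily with $\mu(A\triangle A')\ge s$ for all distinct members has at most $(C/s)^d$ members.
\item \citet{sidak}: the standard Gaussian measure of an intersection of symmetric slabs $\{a:|a\cdot u_i|\le s_i\}$ is at least the product of their measures. The countable case follows by taking limits.
\end{itemize}

\subsection{Covering sums of neurons}

Fix a patch $Y$. The sets $A_y=\{v:v\cdot y>0\}$, $y\in Y$, are the positivity sets of a $d$-dimensional affine space of functions. Their VC dimension is therefore at most $d$. A \emph{mixture} is a function $g(y)=\mu(A_y)$, where $\mu$ is a probability measure on $\R^{p+1}$. For mixtures $g_1,\ldots,g_n$, define the seminorm
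\[
|a|_g=\max\Big\{\Big|\sum_ia_i\Big|,\ \sup_{y\in Y}\Big|\sum_ia_ig_i(y)\Big|\Big\}.
\]

\begin{lemma}\label{lem:cube}
The cube $[-1,1]^n$ is covered by at most $e^{n/20}$ sets of $|\cdot|_g$-diameter at most $Cn^{1-\alpha}$.
\end{lemma}

\begin{proof}
Let $T\subset[0,1]^n$ consist of $(1,\ldots,1)$ and the vectors $(g_i(y))_i$. If $\bar\mu$ is the average of the measures defining the $g_i$, then
\[
\sum_i|g_i(y)-g_i(y')|^2\le n\,\bar\mu(A_y\triangle A_{y'}).
\]
Put $s_j=2^{-j}n^{1-\alpha}$ for $j\in\mathbb Z$. Let $j_0$ be the largest integer with $s_{j_0}\ge\sqrt n$, and put $T_{j_0}=\{0\}$. For $j>j_0$, Haussler's bound gives a Euclidean $s_j$-net $T_j\subset T$ of size at most $C(n/s_j^2)^d=C4^{jd}n$. Link each point of $T_j$ to a nearest point of $T_{j-1}$. The difference $u$ has $|u|_2\le2s_j$.

Let $K$ be the set of $a$ with $|a\cdot u|\le2\Lambda s_02^{-|j|/2}$ for every link $u$ of every level $j$. Summing along chains gives $|a|_g\le C\Lambda s_0$ on $K$. Let $\mathbb G$ be the standard Gaussian measure and $\zeta$ a standard normal variable. By \v{S}id\'ak's inequality,
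\[
-\log\mathbb G(K)\le Cn\sum_{j\in\mathbb Z}4^{jd}\big(-\log\mathbb P(|\zeta|\le\Lambda2^{j-|j|/2})\big).
\]
The series converges, and tends to zero as $\Lambda\to\infty$. Fix $\Lambda$ so that $\mathbb G(K)\ge e^{-n/40}$.

By symmetry of $K$, for $a$ in the cube we have $\mathbb G(a/5+K)\ge e^{-|a|_2^2/50}\,\mathbb G(K)\ge e^{-n/20}$. A maximal disjoint family of translates $a^k/5+K$, with $a^k$ in the cube, thus has at most $e^{n/20}$ members. By maximality, the sets $a^k+10K$ cover the cube.
\end{proof}

\begin{lemma}\label{lem:hull}
For mixtures $g_1,\ldots,g_N$ and every real $k>0$,
\[
\log M\Big(\Big\{\sum_ia_ig_i:|a|_1\le1\Big\},\,Ck^{-\alpha}\Big)\le C\min(k,N)\big(1+|\log(N/k)|\big).
\]
\end{lemma}

\begin{proof}
For $k<1$ one set suffices, so we may assume that $k$ is a positive integer. By \eqref{sum}, we may also assume $a\ge0$.

Suppose that $a$ has $n>k$ nonzero entries. Let $I$ index the $q=\lceil n/2\rceil$ smallest of them; each is at most $2/n$. Apply Lemma \ref{lem:cube} to the vectors $(\frac n2s_ia_i)_{i\in I}$ with $s\in\{\pm1\}^I$. One set contains at least $2^qe^{-q/20}$ of them. By Hoeffding's inequality, a Hamming ball of radius $q/4$ has at most $2^qe^{-q/8}$ points. So two sign vectors $s,s'$ in that set differ in more than $q/4$ places.

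Put $\chi=(s-s')/2$, extended by zero. Then $|(\chi_ia_i)_i|_g\le Cn^{-\alpha}$. One of the two nonnegative vectors $(a_i\pm\chi_ia_i)_i$ has at most $15n/16$ nonzero entries. Its sum is at most $1+Cn^{-\alpha}$. If the sum exceeds $1$, normalize it, at a further cost $Cn^{-\alpha}$. Iterate. The errors are dominated by a geometric series, so we reach a vector with at most $k$ nonzero entries and total error $Ck^{-\alpha}$.

Now put $q=\min(k,N)$. Choose $q$ indices containing the support, in at most $(eN/q)^q$ ways. On these indices write $ka=b+\xi$, where $b$ is a nonnegative integer vector and $\xi\in[0,1]^q$. There are at most $\binom{k+q}q\le(2ek/q)^q$ choices for $b$. By Lemma \ref{lem:cube}, the vectors $\xi/k$ lie in $e^{q/20}$ sets of diameter $Cq^{1-\alpha}/k\le Ck^{-\alpha}$. Multiply the three counts.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $n\ge1$ be an integer. Consider finite sums with $v_i\in V$ and real coefficients satisfying $|a|_1\le1$, as functions on a patch.
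\begin{itemize}
\item[(a)] Fix at most $n$ cells of level $J$. The sums $\sum_ia_i(\rho_{v_i}-\rho_{\pi_Jv_i})$, with all $v_i$ in these cells, are covered by $e^{Cn}$ sets of diameter $C2^{-J}n^{-\alpha}$.
\item[(b)] The sums $\sum_ia_i\rho_{v_i}$ are covered by $e^{Cn}$ sets of diameter $Cn^{-\alpha-1/d}$.
\end{itemize}
\end{lemma}

Part (b) is a uniform-norm version of the convex hull estimate of \citet{sx}. Part (a), whose count does not depend on $J$, is what makes our bounds uniform in $\eps$.

\begin{proof}
We have $\rho_v(y)-\rho_{v'}(y)=((v-v')\cdot y)\,g(y)$, where $g$ is the mixture of the uniform measure on the segment $[v',v]$. Hence
\[
\Delta_j:=\sum_ia_i(\rho_{\pi_jv_i}-\rho_{\pi_{j-1}v_i})=2^{-j}\sum_{h=1}^{p+1}y_h\sum_Q\beta_{Q,h}\,g_Q(y),\qquad\sum_Q|\beta_{Q,h}|\le1.
\]
Here $Q$ runs over the permitted cells of level $j$, and the mixture $g_Q$ depends only on $Q$. If there are at most $N$ such cells, Lemma \ref{lem:hull} covers the possible $\Delta_j$ by sets of diameter $C2^{-j}k^{-\alpha}$. The logarithm of their number is at most $C\min(k,N)(1+|\log(N/k)|)$.

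(a) The sum equals $\sum_{s\ge1}\Delta_{J+s}$. At level $J+s$, take $N=n2^{sp}$ and $k=n2^{-s/2}$. The diameter is at most $C2^{-J}n^{-\alpha}2^{-s/2}$, and the logarithm of the count is at most $Cn(1+s)2^{-s/2}$. Sum over $s$ and use \eqref{sum}.

(b) In orthonormal affine coordinates on the patch, each $\rho_v$ is a bounded multiple of a normalized neuron in $d$ variables. So we may assume $p=d$. Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$. Part (a), with $2(d+1)n$ in place of $n$, handles the levels above $J$. At level $J-s$, where $0\le s\le J$, the number of cells is comparable to $n2^{-sd}$. Take $k=n2^{4s}$. The diameter is at most $C2^{-J}n^{-\alpha}2^{-s}$, and the logarithm of the count is at most $Cn(1+s)2^{-sd}$. Sum again.
\end{proof}

\subsection{Inverse stability for ReLU}

Write $x=(x_1,x')$ and $z=(1,x')\in\R^d$. Fix $\kappa\in(0,1)$ and a box $E\subset[-1,1]^{d-1}$ with nonempty interior. When $d=1$, omit $E$ and all integrals over $x'$. Let $f_{a,\omega}=\sum_{i=1}^na_i(x_1-\omega_i\cdot z)_+$. For $0<\delta\le1$, call $(a,\omega)$ \emph{$\delta$-separated} if
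\[
\kappa\le|a_i|\le1/\kappa,\qquad|\omega_i|_1\le\tfrac12,\qquad|\omega_i-\omega_j|_\infty\ge\delta\quad(i\ne j).
\]

\begin{lemma}\label{lem:stab}
There are constants $c_1\in(0,\frac14]$, $c$ and $C$, depending only on $d,\kappa,E$, with the following property. Let $(a,\omega)$ and $(a',\omega')$ be $\delta$-separated, each with $n$ neurons. Let $\Delta$ be the distance in $L^2([-1,1]\times E)$ from $f_{a,\omega}-f_{a',\omega'}$ to the affine functions.
\begin{itemize}
\item[(i)] If $|\omega_i-\omega_i'|_\infty\le c_1\delta$ for all $i$, then $|a-a'|_2+\delta^{-1}|\omega-\omega'|_2\le C\delta^{-3/2}\Delta$.
\item[(ii)] If $\Delta\le c\delta^{3/2}$, then the hypothesis of (i) holds after permuting the neurons of $(a',\omega')$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: test functions.}
Suppose that $\chi\in C_c^\infty(\operatorname{int}E)$, and that $\eta$ is the $(d+1)$-st derivative of a function in $C_c^\infty(\R)$. Then $I(\xi)=\int\chi(x')\eta(\xi\cdot z)\,dx'$ satisfies
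\begin{equation}\label{decay}
|I(\xi)|+|\nabla I(\xi)|_2\le C(1+|\xi|_\infty)^{-d-1}.
\end{equation}
To see this, write $\xi=(\xi_1,u)$. The integral vanishes unless $|\xi_1|\le C+|u|_1$. For large $u$, integrate by parts $d+1$ times in the coordinate where $|u_j|$ is largest. The entries of $\nabla I$ are integrals of the same form.

Choose such functions $\eta_0,\ldots,\eta_d$, supported in $(-1,1)$, with $\eta_0(s)=1$ and $\eta_1(s)=\cdots=\eta_d(s)=s$ near $0$. They are obtained by differentiating a polynomial times a cutoff. Choose $\chi_1,\ldots,\chi_d\in C_c^\infty(\operatorname{int}E)$ with $\int\chi_kz_j\,dx'=\mathbf 1_{k=j}$, and put $\chi_0=\chi_1$. The map $\Psi:\R^d\to\R^{d+1}$ given by $\Psi_k(\xi)=\int\chi_k\eta_k(\xi\cdot z)\,dx'$ obeys \eqref{decay}. Moreover, for some $c_0\in(0,1]$,
\[
\Psi(\xi)=(1,\xi)\qquad\text{when }|\xi|_\infty\le c_0.
\]

Let $h=\delta/K$ with $K\ge4$, and define
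\[
\varphi_{ik}(x)=\chi_k(x')\,\eta_k''\Big(\frac{x_1-\omega_i\cdot z}h\Big),\qquad T_i(f)=h^{-2}\Big(\int f\varphi_{ik}\,dx\Big)_{k=0}^d.
\]
These functions are supported in $[-1,1]\times E$. Integrating by parts twice in $x_1$ shows that $T_i$ annihilates affine functions, and that
\begin{equation}\label{pair}
T_i(f_{a',\omega'})=\sum_ja_j'\,\Psi\big((\omega_j'-\omega_i)/h\big).
\end{equation}

Put $u_{ij}=(\omega_j-\omega_i)/h$. By separation, $\sum_{j\ne i}|u_{ij}|_\infty^{-d-1}\le CK^{-d-1}$. The inner product of $\varphi_{ik}$ and $\varphi_{jk'}$ equals
\[
h\int\chi_k\chi_{k'}\,\tilde\eta(u_{ij}\cdot z)\,dx',\qquad\tilde\eta(s)=\int\eta_k''(t)\eta_{k'}''(t-s)\,dt.
\]
Estimate \eqref{decay} applies to $\tilde\eta$. So the Gram matrix of the $\varphi_{ik}$ has absolute row sums at most $Ch$, and hence operator norm at most $Ch$. For $f=f_{a',\omega'}-f_{a,\omega}$, this gives
\begin{equation}\label{bessel}
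\Big(\sum_i|T_i(f)|_2^2\Big)^{1/2}\le Ch^{-3/2}\Delta.
\end{equation}

\textbf{Step 2: part (i).}
Let $c_1=c_0/K$, $\xi_j=(\omega_j'-\omega_j)/h$ and $e_j=|a_j'-a_j|+|\xi_j|_2$. By \eqref{pair},
\[
T_i(f)=(a_i'-a_i,\ a_i'\xi_i)+\sum_{j\ne i}\big[a_j'\Psi(u_{ij}+\xi_j)-a_j\Psi(u_{ij})\big].
\]
The first term has norm at least $\kappa e_i/2$. The $j$-th summand has norm at most $C|u_{ij}|_\infty^{-d-1}e_j$. The symmetric matrix of these coefficients has operator norm at most $CK^{-d-1}$. Fix $K$ so that this is at most $\kappa/4$. The left side of \eqref{bessel} is then at least $\kappa|e|_2/4$, which proves (i).

\textbf{Step 3: part (ii).}
Suppose that some $\omega_i$ has no $\omega_j'$ within $c_1\delta$. Repeat Step 1 with a larger constant $K'$ in place of $K$. By \eqref{decay}, \eqref{pair} and separation,
\[
|T_i(f_{a,\omega})|_2\ge\kappa-C(K')^{-d-1},\qquad|T_i(f_{a',\omega'})|_2\le C(c_1K')^{-d-1}.
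\]
For large $K'$, \eqref{bessel} gives $\Delta>c\delta^{3/2}$. So under the hypothesis of (ii), every $\omega_i$ has some $\omega_j'$ within $c_1\delta$. Distinct $i$ give distinct $j$, because $2c_1<1$.
\end{proof}

\subsection{Inverse stability for tanh}

\begin{lemma}\label{lem:tanh}
Let $k\ge1$ and $U=\{0,\frac1k,\ldots,\frac{k-1}k\}^{d-1}$. Put $w_u=(1,u)$ for $u\in U$, $b_j=j/(2k)$ for $0\le j<k$, and $T=\tanh$. If
\[
F(x)=\beta+\sum_{u,j}\big[\lambda_{uj}T(w_u\cdot x+b_j)+(\mu_{uj}+\zeta_{uj}\cdot x)\,T'(w_u\cdot x+b_j)\big]
\]
has real coefficients, then every coefficient has modulus at most $e^{Ck}\|F\|_2$. Here $C$ depends only on $d$ and $B_x$.
\end{lemma}

\begin{proof}
Writing $\zeta_{uj}\cdot x$ in terms of $w_u\cdot x,x_2,\ldots,x_d$, we obtain
\[
F=\beta+\sum_u\Big[g_{u,1}(w_u\cdot x)+\sum_{i=2}^dx_i\,g_{u,i}(w_u\cdot x)\Big].
\]
Each $g_{u,i}$ has the form $g(t)=\sum_j[\lambda_jT(t+b_j)+(\mu_j+\zeta_jt)T'(t+b_j)]$. Let $A_g$ be the largest modulus of a coefficient of $g$, and let $A$ be the largest $A_g$. The original coefficients other than $\beta$ are at most $2A$, and $|\beta|\le\|F\|_2+Ck^dA$. So it suffices to bound $A$.

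\textbf{Step 1: one variable.}
The poles of $g$ in $|t|\le4$ are among $p_j=-b_j+\mathrm i\pi/2$ and $\bar p_j$, and $1<|p_j|<2$. On the circle $|t|=4$ we have $|g|\le CkA_g$. The principal part at $p_j$ is
\[
\frac{e_j}{(t-p_j)^2}+\frac{e_j'}{t-p_j},\qquad e_j=-(\mu_j+\zeta_jp_j),\quad e_j'=\lambda_j-\zeta_j.
\]
Since the coefficients are real, $A_g\le2\max_j(|e_j|+|e_j'|)$.

Let $Q_j(t)=(t-\bar p_j)^2\prod_{s\ne j}(t-p_s)^2(t-\bar p_s)^2$. Its coefficients, and the values of $Q_j$ and $Q_j'$ on the disc, are at most $C^k$ in modulus. Also
\[
|Q_j(p_j)|\ge\Big(\frac{j!\,(k-1-j)!}{(2k)^{k-1}}\Big)^2\ge C^{-k}.
\]
Let $\hat g(\nu)$ be the Taylor coefficients of $g$ at $0$. For $n\ge4k$, put $G=\max_{n-4k\le\nu\le n}|\hat g(\nu)|$ and $\psi(t)=Q_j(t)t^{-n-1}$. Integrate $(t-p_j)g\psi$ and $g\psi$ over $|t|=4$. The only poles are $0$ and $p_j$, and the residues at $0$ are at most $C^kG$. Thus
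\[
|e_j\psi(p_j)|+|e_j'\psi(p_j)+e_j\psi'(p_j)|\le C^k(4^{-n}A_g+G).
\]
We have $|\psi(p_j)|\ge C^{-k}2^{-n}$ and $|\psi'(p_j)/\psi(p_j)|\le C^kn$. Therefore
\[
A_g\le C^kn\,(2^{-n}A_g+2^nG),
\]
with $C$ independent of $n$. Take $n=Kk$, where the integer $K\ge2d+4$ is so large that $C^kn2^{-n}\le\frac12$ for all $k$. With a new constant, $A_g\le C^kG$.

\textbf{Step 2: separating the directions.}
Let $F_\nu$ be the homogeneous part of degree $\nu\ge1$ of the Taylor series of $F$, and let $[F_\nu]$ be the largest modulus of its coefficients. For a polynomial $P$ in $u=(u_2,\ldots,u_d)$, define
\[
\Lambda_\nu P=\sum_{u\in U}\Big[\hat g_{u,1}(\nu)P(u)+\frac1\nu\sum_{i=2}^d\hat g_{u,i}(\nu-1)\,\partial_iP(u)\Big].
\]
Then $F_\nu(1,x')=\Lambda_\nu[(1+u\cdot x')^\nu]$. Multinomial coefficients are at least $1$, so $|\Lambda_\nu P|\le[F_\nu]$ for every monomial $P$ of degree at most $\nu$.

Let $L_s$ be the Lagrange polynomials for the nodes $s/k$, $0\le s<k$. The factorial estimate of Step 1 shows that their absolute coefficient sums are at most $C^k$. The same then holds for the Hermite basis polynomials
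\[
\big(1-2L_s'(s/k)(t-s/k)\big)L_s(t)^2\qquad\text{and}\qquad(t-s/k)L_s(t)^2.
\]
Their tensor products have degree less than $2dk$, and isolate any one of the values $P(u)$ or $\partial_iP(u)$ on $U$. Hence, for $\nu\ge2dk$, the numbers $|\hat g_{u,1}(\nu)|$ and $|\hat g_{u,i}(\nu-1)|$ are at most $\nu C^k[F_\nu]$. With Step 1,
\begin{equation}\label{taylor}
A\le C^k\max_{1\le\nu\le n+1}[F_\nu].
\end{equation}

\textbf{Step 3: from the norm to Taylor coefficients.}
Expansion in Legendre polynomials gives $C_0=C_0(d)\ge1$ such that a polynomial of degree at most $N$, with $N\ge1$, has coefficients at most $C_0^N$ times its normalized $L^2([-1,1]^d)$ norm. Fix $\varrho$ with $C_0d\varrho\le\frac12$ and $[-\varrho,\varrho]^d\subset\mathcal X$.

The function $F-\beta$ is holomorphic and bounded by $Ck^dA$ on the polydisc of radius $1/d$. By Cauchy's estimate on complex lines, the Taylor remainder of $F$ after degree $N$ is at most $Ck^dA(d\varrho)^N$ on $[-\varrho,\varrho]^d$. So for $\nu\le N$,
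\[
[F_\nu]\le C\varrho^{-\nu}\big(C_0^N\|F\|_2+k^d2^{-N}A\big).
\]
By \eqref{taylor}, $A\le C^k(C_0^N\|F\|_2+2^{-N}A)$ for every $N\ge n+1$, with $C$ independent of $N$. Take $N$ to be a large constant multiple of $k$ and absorb the last term.
\end{proof}

\end{document}
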